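\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Imit}{Imit}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Buying Unverifiable Information from Sellers\\ Who Talk and Share Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peer prediction pays two sellers of unverifiable information for the agreement between their reports, so it normally requires that they cannot talk. We remove this requirement, even for sellers who start from an arbitrary pure entangled state and exchange any number of quantum messages. We assume that the sellers are risk-neutral and computationally unbounded, know the joint law $P$ of their signals, use a noiseless channel, and have no trusted helper and no side payments.

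Our protocol, \emph{Report-or-Bet}, needs one question, no ground truth and no knowledge of $P$. In every Nash equilibrium, the total expected payment is at most the mutual information of the signals, so uninformed sellers earn nothing. If $P$ is an invertible matrix with positive entries, and its marginals meet a lower bound fixed by the buyer, then truth-telling is an equilibrium that earns at least a $1-\varepsilon$ fraction of what any equilibrium earns. The price is a relative entropy that adds over independent questions.

The deposits grow exponentially with the number of questions sold together. We prove that this is unavoidable for every voluntary protocol whose mutual information bound extends to approximate equilibria, as ours does.
\end{abstract}

\section{Introduction}

A medical company wants two hospitals to label an image whose true diagnosis it will never learn. Kong, Ma and Wu \cite{KMW} asked whether such a trade can be carried out without trust. Their protocol SMind pays the hospitals for agreeing with each other, computes the payment securely, and settles it through a smart contract. One of its goals is that a hospital with poor information cannot earn money.

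A large element of trust remains. SMind assumes that the hospitals cannot reach each other before they answer. If they can, they may toss one coin and both report it. They may also both report a hash of the image, and shuffling the questions does not prevent this. The buyer cannot observe whether any of this has happened. We therefore ask whether the payment rule alone can stop two sellers from manufacturing agreement, whatever they send each other.

An answer that does not restrict the sellers' technology must allow quantum messages, and these change the problem. After a classical conversation, the reports of two uninformed sellers are independent given a transcript that both know. A quantum conversation leaves no such transcript. A seller who measures her system to obtain a report may also destroy what she could have learned about her peer. Appendix~\ref{app:qubits} gives a payment rule that no classical conversation can exploit, but which pays the full honest price to uninformed sellers who share two qubits.

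We design a protocol, \emph{Report-or-Bet}, with three properties. They hold for two risk-neutral, computationally unbounded sellers who know the law of their signals. The sellers may share a pure state and a noiseless quantum channel, but no trusted helper and no side payments.

\begin{description}
\item[Detail-free] The protocol uses no ground truth and does not know the law of the signals.
\item[Unforgeable] For every law, no equilibrium pays the sellers more in total than the mutual information of the signals that they held before talking.
\item[Truthful] If the law is an invertible matrix with positive entries and its marginals are not too small, then truth-telling is an equilibrium with a positive price, and no equilibrium pays more than $1/(1-\varepsilon)$ times as much.
\end{description}

The idea is visible for uniform labels in $\{-1,1\}$ with correlation $\sigma\in(0,1)$. An honest seller can predict her peer's label with bias only $\sigma$, and the two labels have correlation $\sigma$. Suppose that two forgers also leave each label predictable with bias at most $\sigma$. If the labels are independent given their conversation, the correlation is at most $\sigma^2$. We pay for the gap between $\sigma$ and $\sigma^2$. To keep the labels unpredictable, we let each seller withhold her report and place a large bet on her peer's report instead. We prove that the gap survives entanglement, with an error bound that does not depend on the dimension. We also prove that informed sellers cannot use their real signals to widen it.

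Large bets need large deposits, and our second result shows that these are necessary. Consider any voluntary protocol with payments bounded by $H$. Quantum sellers whose signals have mutual information $\log H+O(1)$ can reproduce any honest trade in an approximate equilibrium, however valuable that trade is. So a protocol that is unforgeable in approximate equilibria needs deposits exponential in the price. For a batch of independent questions with a fixed law, Report-or-Bet matches this up to the constant in the exponent.

\subsection{Road map}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:protocol} gives the model, the protocol and the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:ext} treats public side information, a second price, and multiple questions together with the lower bound. Section~\ref{sec:conclusion} lists what remains open.

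\section{Related work}\label{sec:related}

\paragraph{Peer prediction}
Since \cite{MRZ}, many mechanisms have made truth-telling the best-paid equilibrium, using several questions \cite{DG,SAFP,KS,Kong} or three agents \cite{SY}. In these results the agents do not communicate after seeing their signals. Our invertibility condition is the one used in \cite{Kong}. Our bets are built from inverse matrices, as are the side bets of Cr\'emer and McLean \cite{CM} and surrogate scoring rules \cite{LWC}. We know of no earlier peer prediction guarantee against entanglement or quantum messages.

\paragraph{Collusion and cheap signals}
The works \cite{JF,HSTX,ZCZ} treat agents who coordinate their strategies in advance, or coalitions that leave other agents honest. Gao, Wright and Leyton-Brown \cite{GWL} show how agents can replace the intended signal by a cheap one. Yu and Zhang \cite{YZ} deter this when the buyer can sample the cheap signals herself. We need no such access for signals that both sellers observe. Privately observed correlated signals still count as information, as the argument of \cite{GWL} shows they must. Rewards for betraying an accomplice appear in \cite{Dong} for verifiable computation, and bets on another voter's report appear in \cite{But}.

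\paragraph{Cheap talk}
Computationally bounded players can replace a mediator by cryptography \cite{DHR,HNR}, which is why we consider unbounded sellers. Deckelbaum \cite{Deck} studies which correlated equilibria a pure entangled state can implement. A gap of the form $\sigma$ versus $\sigma^2$ occurs in classical two-party differential privacy \cite{GMPS}.

\paragraph{Quantum two-party computation}
Our deviations postpone measurements and use inputs in superposition, following Mayers, Lo and Chau \cite{May,LC,Lo}. Salvail, Schaffner and Sot\'akov\'a \cite{SSS} show that quantum protocols for nontrivial correlations must leak information. We need the leak to be profitable in one fixed game, and we need a sharp bound for sellers who hold real signals. Lemma~\ref{lem:pure} uses the smoothing operator of Datta and Renner \cite{DR}. The lower bound develops an observation of Winkler and Wullschleger \cite{WW}: with string commitments, quantum protocols can beat classical entropy bounds on oblivious transfer.

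\section{Preliminaries}\label{sec:prelim}

\subsection{Game theory and information measures}
A player's \emph{regret} at a strategy profile is the supremum of what she can gain in expectation by changing her own strategy. The profile is an \emph{$\eta$-equilibrium} if both regrets are at most $\eta$, and an \emph{equilibrium} if both are zero.

Logarithms are natural. For a law $P$ of a pair $(X,Y)$, we write $P_1,P_2$ for the marginals, $P_{1|y}$ for the law of $X$ given $Y=y$, and $P_{2|x}$ for the law of $Y$ given $X=x$. Values of probability zero are removed from the alphabets. The mutual information is $I(P)=\KL(P\|P_1\otimes P_2)$. Jensen's inequality gives, for every positive $F$,
\begin{equation}\label{eq:dv}
\E_P\log F\le \KL(P\|S)+\log\E_S F\le \KL(P\|S)+\E_S[F-1].
\end{equation}
This also holds when $F$ is produced from $(X,Y)$ by a fixed random procedure.

\subsection{Quantum and cryptographic building blocks}
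All Hilbert spaces are finite-dimensional. A quantum operation with a classical outcome $m$ can be written as $\rho\mapsto\Tr_E V_m\rho V_m^\dagger$, where $\sum_mV_m^\dagger V_m=\Id$. Its \emph{dilation} applies $V_m$ and keeps the register $E$. Dilating an operation changes nothing that another party can observe.

The following known result is used only for the lower bound. \emph{Ideal sampling of $Q$ with abort} draws a pair from $Q$ and gives one coordinate to each party. A corrupted party may abort after seeing her coordinate. A protocol realizes an ideal task \emph{with error $\delta$} if, with at most one party corrupted, every attack has an ideal-world simulation that no unbounded quantum environment distinguishes with advantage above $\delta$. Errors add under composition \cite{Unr}.

\begin{lemma}[Unruh \cite{Unr}, building on \cite{BBCS,IPS}]\label{lem:unruh}
For every finite law $Q$ and every $\delta>0$, two parties with a quantum channel and ideal bit commitments can realize ideal sampling of $Q$ with abort, with error $\delta$. It suffices that one party commits to a list of bits and later opens one subset of them, chosen by the other party.
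\end{lemma}

The second sentence describes how the construction uses commitments. They occur only in the oblivious transfer protocol of \cite{BBCS}, which has one commitment step and one opening step. Transfers can be precomputed \cite{Bea} and reversed \cite{WWsym}, so all copies of that protocol can run side by side at the start, in one direction.

\section{Report-or-Bet: A Detail-free, Unforgeable, and Truthful Protocol}\label{sec:protocol}

\subsection{Model and setting}
Two sellers, Alice and Bob, hold classical signals $(X,Y)\sim P$ on finite alphabets. Both know $P$. They also share a pure state that is independent of the signals. Shared random coins are a special case.

The sellers hold a conversation with any finite number of rounds. In each round, each seller applies a quantum operation to her registers and sends the other a quantum register and a classical message from a finite set. Messages may be simultaneous. Private memory is unrestricted. Our bounds do not depend on the shared state, the number of rounds or the size of the messages.

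The contract is classical. It receives a public declaration from each seller in one round of the conversation, and a sealed message from each, simultaneously, at the end. The buyer funds the contract, receives the reports and makes no other move. A seller's utility is her payment. We write $U_1,U_2$ for the expected payments and $\Pi=U_1+U_2$ for the buyer's expected cost.

\subsection{Protocol design goals and the price}

\begin{definition}[Unforgeable protocol]\label{def:unforge}
A protocol is unforgeable if $\Pi\le I(P)+\eta$ for every $P$, every $\eta\ge0$ and every $\eta$-equilibrium.
\end{definition}

\begin{definition}[Truthful protocol]
A protocol is $\varepsilon$-truthful at $P$ if truth-telling is an equilibrium whose total payment is positive and at least $1-\varepsilon$ times that of every equilibrium.
\end{definition}

Mutual information measures the distance from $P$ to a product law. Our price measures the distance to a set of mixtures of product laws. In each of these products, a seller's signal is drawn from a belief that the other seller might hold about it.

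\begin{definition}[Imitation laws and the price]
Let $P^{xy}=P_{1|y}\otimes P_{2|x}$, and let $\Imit(P)$ be the convex hull of these laws over all $x$ and $y$. Define
\[
D(P)=\min_{S\in\Imit(P)}\KL(P\|S).
\]
\end{definition}

Fix a label set $\Sigma$ of size $C\ge2$. A law $Q$ on $\Sigma\times\Sigma$ is \emph{regular} if its matrix is invertible and has positive entries. Almost every law is regular. Inverting the two matrices of conditional probabilities gives functions $e_a,f_b$ on $\Sigma$, for $a,b\in\Sigma$, with
\begin{equation}\label{eq:inverse}
\E_Q[e_a(Y)\mid X=x]=\mathbf 1[a=x],\qquad \E_Q[f_b(X)\mid Y=y]=\mathbf 1[b=y].
\end{equation}
The inverse of a stochastic matrix has row sums one, so $\sum_ae_a=\sum_bf_b=1$. Let $L\ge1$ be the largest absolute value taken by these functions. Fix a law $S^*$ attaining $D(Q)$ and put $W=Q/S^*$.

\begin{lemma}[Properties of the price]\label{lem:price}
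For every $P$ we have $0\le D(P)\le I(P)$. For regular $Q$ and $Q'$:
\begin{enumerate}
\item $\E_SW\le1$ for all $S\in\Imit(Q)$, and $\E_Q\log W=D(Q)>0$;
\item $D(Q\otimes Q')=D(Q)+D(Q')$;
\item $D(Q)\ge I(Q)-\max|\Delta|^3$, where $\Delta=Q/(Q_1\otimes Q_2)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Mixing the $P^{xy}$ with weights $P_1(x)P_2(y)$ gives $P_1\otimes P_2$, so $D(P)\le I(P)$.

(1) All laws in $\Imit(Q)$ are positive. The derivative of $\KL(Q\|\cdot)$ at $S^*$ toward $S$ is $1-\E_SW$, so this number is nonnegative. (This is the usual property of the reverse information projection \cite{GHK}.) Suppose that $D(Q)=0$, so that $Q=\sum R(a,b)Q^{ab}$ with $R\ge0$. Taking the expectation of $f_b(X)e_a(Y)$ on both sides gives $Q_1(a)f_b(a)=R(a,b)$. Hence $f_b\ge0$. For $b'\ne b$, the function $f_b$ has mean zero under the positive law $Q_{1|b'}$. So $f_b=0$, which contradicts \eqref{eq:inverse}.

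(2) The product of the two minimizers is an imitation law of $Q\otimes Q'$, which gives one inequality. The generators of $\Imit(Q\otimes Q')$ are products of generators, so $WW'$ has mean at most one under each of them. Applying \eqref{eq:dv} to $WW'$ gives the other inequality.

(3) For $(X,Y)\sim Q_1\otimes Q_2$,
\[
\E_{Q^{ab}}[1+\Delta]=\E\big[(1+\Delta(X,b))(1+\Delta(a,Y))(1+\Delta(X,Y))\big].
\]
Since $\Delta$ has mean zero in each argument, only the constant and the triple product survive. Now apply \eqref{eq:dv} to $F=1+\Delta$.
\end{proof}

For fixed marginals, $I(Q)$ is of order $\max|\Delta|^2$. So $D$ agrees with the mutual information to leading order when the signals are weakly correlated.

\subsection{Report-or-Bet: description, assumptions, properties}

The buyer fixes $\varepsilon\in(0,1/2]$ and $\gamma\in(0,1]$. Put $\kappa=\varepsilon/4$. Each regular $Q$ determines a score, a way of sharing it, and a stake.

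\paragraph{Score} Let $\zeta=\kappa\min\{D(Q),1\}$, $\pi=\log W-\zeta$ and $\varphi=(1-2\kappa)\pi$. Let $m=\E_Q\varphi$.

\paragraph{Shares} Let $h(y)=\E_Q[\varphi\mid Y=y]-m$, and let $K$ be the Markov operator $Kg(y)=\E_Q[\E_Q[g(Y)\mid X]\mid Y=y]$. It has positive entries and stationary law $Q_2$, and $h$ has mean zero. Hence $g=\sum_{k\ge0}K^kh$ converges and $g-Kg=h$. Define
\[
u_1(x,y)=m/2+g(y)-\E_Q[g(Y)\mid X=x],\qquad u_2=\varphi-u_1 .
\]
For all $x$ and $y$, these shares satisfy
\begin{equation}\label{eq:shares}
\E_Q[u_1\mid X=x]=\E_Q[u_2\mid Y=y]=m/2 .
\end{equation}

\paragraph{Stake} Let
\begin{equation}\label{eq:stake}
\Theta=\max\left\{\frac{4C^4L^3}{\zeta\kappa\gamma},\ \frac{1+\max|u_1|+\max|u_2|}{\kappa}\right\}.
\end{equation}

The protocol is given in Table~\ref{tab:protocol}. \emph{Truth-telling} means ignoring the conversation and the shared state, declaring $P$, and reporting one's signal.

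\begin{table}[ht]
\caption{Report-or-Bet}\label{tab:protocol}
\centering
\begin{tabular}{p{0.94\textwidth}}
\toprule
\textbf{Sign Contract}\\
Each seller publicly declares a regular law, or refuses. Unless both declare the same $Q$, there is no trade and no payment. Otherwise all quantities below are computed from $Q$, and each trader deposits $CL\Theta$, which covers anything she can owe.\\
\midrule
\textbf{Report or Bet}\\
Each seller seals either a \emph{report} in $\Sigma$ or a \emph{bet} $T\subseteq\Sigma$. The empty bet is an abstention.\\
\midrule
\textbf{Settle}\\
If Alice reports $\hat x$ and Bob reports $\hat y$, the buyer pays\\
\qquad $u_1(\hat x,\hat y)+\kappa\Theta\,(e_{\hat x}(\hat y)-1)$ to Alice, and\\
\qquad $u_2(\hat x,\hat y)+\kappa\Theta\,(f_{\hat y}(\hat x)-1)$ to Bob.\\
If Alice bets $T$ and Bob reports $\hat y$, Bob pays Alice $-\Theta\sum_{a\in T}e_a(\hat y)$.\\
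If Bob bets $T$ and Alice reports $\hat x$, Alice pays Bob $-\Theta\sum_{b\in T}f_b(\hat x)$.\\
If both bet, nobody is paid.\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}\label{as:helper}
The sellers' only joint resources are their signals, the pure state and the noiseless conversation. They have no trusted helper, such as a dealer or an ideal commitment service.
\end{assumption}

Some such assumption is necessary. If a dealer secretly hands uninformed sellers a sample of $Q$, they face exactly the game that honest sellers face, under any protocol. Classical strings from a dealer can be included in our model by counting them as part of $X$ and $Y$.

\begin{assumption}\label{as:side}
The sellers make no side payments and no binding side agreements.
\end{assumption}

SMind makes a similar assumption. Without it, the two sellers are in effect one agent.

\begin{assumption}\label{as:unbounded}
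A seller can perform any quantum operation on her own registers, at no cost.
\end{assumption}

\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumptions~\ref{as:helper}--\ref{as:unbounded}, Report-or-Bet has the following properties.
\begin{enumerate}
\item If $P$ is regular, truth-telling is an equilibrium with $\Pi\ge(1-\varepsilon)D(P)>0$. Given any signal, every other declaration or sealed message is strictly worse against a truthful peer.
\item For every $P$, every $\eta$-equilibrium has $\Pi\le I(P)+\eta$.
\item If all marginal probabilities of $P$ are at least $\gamma$, every $\eta$-equilibrium has $\Pi\le D(P)+\eta$.
\end{enumerate}
Thus the protocol is unforgeable, and it is $\varepsilon$-truthful at every regular $P$ with marginals at least $\gamma$.
\end{theorem}

In parts 2 and 3, the law $P$ need not be regular and its alphabets need not be $\Sigma$.

\section{Proof of Main Theorem}\label{sec:proof}

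Part 1 is a direct calculation. For the upper bounds, we run the sellers' strategies on inputs drawn from an imitation law. Either seller can bring about such a run by herself, so neither can have a very profitable bet in it. An inequality for pure states then shows that the reports score badly in this run. Finally, \eqref{eq:dv} carries the bound over to the real signals.

\subsection{Truthfulness proof: the honest equilibrium}
Let Bob tell the truth and let Alice have signal $x$. Nothing that she can observe tells her more about $Y$. Refusing or declaring another law pays zero. By \eqref{eq:inverse}, a bet $T$ pays $-\Theta\mathbf 1[x\in T]\le0$ in expectation. A report $\hat x\ne x$ pays at most $\max|u_1|-\kappa\Theta<0$. By \eqref{eq:shares}, the report $x$ pays $m/2$, and
\[
m=(1-2\kappa)(D(P)-\zeta)\ge(1-2\kappa)(1-\kappa)D(P)\ge(1-\varepsilon)D(P)>0 .
\]
The argument for Bob is the same. This proves part 1.

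\subsection{Unforgeability proof: all equilibria}
Fix any strategy profile with regrets $\eta_1,\eta_2$. Then every strategy of seller $i$ earns at most $U_i+\eta_i$. Put
\[
\Omega=\Pi+\eta_1+\eta_2 .
\]
Abstaining earns zero, so $\Omega\ge0$. Fix also a law $R$ on pairs of signal values with
\begin{equation}\label{eq:R}
\gamma R_1\le P_1,\qquad \gamma R_2\le P_2,
\end{equation}
and let $S=\sum R(x,y)P^{xy}$. We write $\E_S$ for the expectation when the fixed strategies are run on inputs drawn from $S$.

Call an outcome a \emph{sale} if a contract is signed and both sellers report. Functions of the reports, such as $\pi$, are computed from the signed law on a sale and are set to zero on all other outcomes.

\subsubsection{Imitation runs}
We regard a strategy as starting with a measurement of an input register in the standard basis. For each $(x,y)$, define the \emph{imitation run} as follows. Dilate all operations of both strategies before the sealed messages, including this first measurement. Give Alice and Bob the inputs
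\[
\sum_{x'}\sqrt{P_{1|y}(x')}\,|x'\rangle\qquad\text{and}\qquad\sum_{y'}\sqrt{P_{2|x}(y')}\,|y'\rangle .
\]
The outcome has the same law as when the original strategies are run on inputs from $P^{xy}$.

Let $w$ list the classical messages, including the declarations. For each $w$, the state just before the sealed messages is a vector $\psi_w^{xy}$ held jointly by the two sellers. Its squared norm is the probability of $w$.

Suppose that a law $Q$ is signed in $w$. Let $A_{\hat x}$ and $B_{\hat y}$ be the positive operators of the sellers' final measurements that correspond to the reports $\hat x$ and $\hat y$. Put
\[
A'_b=\sum_{\hat x}f_b(\hat x)A_{\hat x},\qquad B'_a=\sum_{\hat y}e_a(\hat y)B_{\hat y} .
\]
Writing $\langle\cdot\rangle$ for $\langle\psi_w^{xy}|\cdot|\psi_w^{xy}\rangle$, define
\[
\alpha_w^{xy}=\max_{a,\ 0\le M\le\Id}-\langle M\otimes B'_a\rangle,\qquad
\beta_w^{xy}=\max_{b,\ 0\le M\le\Id}-\langle A'_b\otimes M\rangle .
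\]
Both are nonnegative. Below, sums over $w$ range over the histories with a signed contract, and $\Theta_w$ is the stake of that contract.

\begin{lemma}[Bets in imitation runs earn little]\label{lem:bets}
\[
\sum_{x,y}R(x,y)\sum_w\Theta_w\,(\alpha_w^{xy}+\beta_w^{xy})\le\Omega/\gamma .
\]
\end{lemma}

\begin{proof}
Consider the following deviation of Alice. On her real signal $x$, she draws $y$ from $R_{2|x}$; if $R_1(x)=0$ she abstains. She then runs her dilated strategy on the input $\sum_{x'}\sqrt{P_{1|y}(x')}|x'\rangle$.

Given $x$ and $y$, Bob's real signal has law $P_{2|x}$. His behavior is therefore indistinguishable from that of his dilated strategy on the superposition above. So the joint statistics of $w$, Alice's registers and Bob's sealed message are those of the imitation run $(x,y)$.

At the end, Alice takes $a$ and $M$ attaining $\alpha_w^{xy}$ and measures $\{M,\Id-M\}$. She bets $\{a\}$ on the first outcome and abstains on the second. She never reports, so Bob's bets cost her nothing. By \eqref{eq:R},
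\[
U_1+\eta_1\ge\sum_{x:R_1(x)>0}P_1(x)\sum_yR_{2|x}(y)\sum_w\Theta_w\alpha_w^{xy}\ge\gamma\sum_{x,y}R(x,y)\sum_w\Theta_w\alpha_w^{xy}.
\]
Bob has the symmetric deviation. On his real signal $y$, he draws $x$ from $R_{1|y}$ and uses the superposition for $P_{2|x}$. Alice's real signal then has law $P_{1|y}$, so this produces the \emph{same} imitation run $(x,y)$. Adding the two inequalities proves the lemma.
\end{proof}

\subsubsection{An inequality for pure states}

\begin{lemma}\label{lem:pure}
Let $\psi$ be a bipartite vector, not necessarily of unit length, and write $\langle\cdot\rangle=\langle\psi|\cdot|\psi\rangle$. Let $A,\bar A,B,\bar B$ be Hermitian, with $-\bar A\le A\le\bar A\le\Id$ and $-\bar B\le B\le\bar B\le\Id$. Suppose that $\langle M\otimes B\rangle\ge-\alpha$ and $\langle A\otimes M\rangle\ge-\beta$ for all $0\le M\le\Id$. Then, with $j=\langle\bar A\otimes\bar B\rangle$,
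\[
\langle A\otimes B\rangle\ge-2\alpha-\beta-2\sqrt{\alpha j}.
\]
\end{lemma}

\begin{proof}
Take a Schmidt decomposition $\psi=\sum_i\sqrt{p_i}|i\rangle|i\rangle$ with all $p_i>0$, and compress the operators to the two Schmidt supports. This preserves the hypotheses. Let $\rho=\operatorname{diag}(p_i)$. Replace Alice's operators by their transposes, which preserves the operator order. The expectation of $M\otimes M'$ is then $\Tr(M\rho^{1/2}M'\rho^{1/2})$.

Put $N=\rho^{1/2}B\rho^{1/2}$ and $\bar N=\rho^{1/2}\bar B\rho^{1/2}$, and split $N=N_+-N_-$ into its positive and negative parts. Taking $M$ to be the projection onto the range of $N_-$ gives $\Tr N_-\le\alpha$. Also $N_+=N+N_-\le\bar N+N_-$. Define
\[
G=\bar N^{1/2}(\bar N+N_-)^{-1/2},\qquad N'=GN_+G^\dagger,
\]
with the inverse taken on the support. Then $0\le N'\le\bar N\le\rho$. So $M=\rho^{-1/2}N'\rho^{-1/2}$ lies between $0$ and $\Id$, and the second hypothesis gives
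\begin{equation}\label{eq:p1}
\Tr(AN')\ge-\beta .
\end{equation}

We next compare $N'$ with $N_+$. In the Hilbert--Schmidt norm,
\[
\|(\Id-G)N_+^{1/2}\|_2^2\le\|(\Id-G)(\bar N+N_-)^{1/2}\|_2^2=\|(\bar N+N_-)^{1/2}-\bar N^{1/2}\|_2^2\le\Tr N_-\le\alpha .
\]
Here we used $\Tr\big(\bar N^{1/2}(\bar N+N_-)^{1/2}\big)\ge\Tr\bar N$, which holds because the square root is operator monotone.

We can write $A=\bar A^{1/2}A_0\bar A^{1/2}$ with $A_0$ Hermitian and $\|A_0\|\le1$. Since $\bar A\le\Id$, this gives $A^2\le\bar A$. Therefore
\[
\Tr(A^2N')\le\Tr(\bar A\bar N)=j,\qquad \Tr(A^2N_+)\le j+\alpha .
\]
Now write $N_+-N'=(\Id-G)N_++GN_+(\Id-G)^\dagger$ and apply the Cauchy--Schwarz inequality to each term:
\begin{equation}\label{eq:p2}
|\Tr A(N_+-N')|\le\sqrt\alpha\,\big(\sqrt{j+\alpha}+\sqrt j\big)\le\alpha+2\sqrt{\alpha j}.
\end{equation}
Finally, $\Tr(AN)=\Tr(AN')+\Tr A(N_+-N')-\Tr(AN_-)$ and $\Tr(AN_-)\le\alpha$. The lemma follows from \eqref{eq:p1} and \eqref{eq:p2}.
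\end{proof}

\subsubsection{Reports in imitation runs}

\begin{lemma}[Imitation runs score badly]\label{lem:test}
Suppose that each regular $Q$ comes with a function $t$ on $\Sigma\times\Sigma$ and numbers $0<\lambda\le\Lambda$ such that
\[
-\Lambda\le\E_{Q^{ab}}\,t\le-\lambda\quad\text{for all }a,b,\qquad\text{and}\qquad\Theta\ge\frac{2\Lambda^2C^4L^3}{\lambda\kappa\gamma}.
\]
Then $\E_S\,t\le\kappa\Omega$.
\end{lemma}

\begin{proof}
Fix $x$, $y$ and a history $w$ in which $Q$ is signed, and omit these indices. Let $J(\hat x,\hat y)=\langle A_{\hat x}\otimes B_{\hat y}\rangle$. Its total mass $j$ is the probability of the history $w$ followed by a sale.

Put $r(a,b)=\langle A'_b\otimes B'_a\rangle$. The matrices in \eqref{eq:inverse} are square, so the inverses are two-sided. Hence $A_{\hat x}=\sum_bQ_{1|b}(\hat x)A'_b$ and $B_{\hat y}=\sum_aQ_{2|a}(\hat y)B'_a$. This gives
\[
J=\sum_{a,b}r(a,b)\,Q^{ab},\qquad \sum_{a,b}r(a,b)=j .
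\]
Apply Lemma~\ref{lem:pure} to $A'_b/L$ and $B'_a/L$, with $\bar A=\sum A_{\hat x}$ and $\bar B=\sum B_{\hat y}$. It shows that the negative part of each $r(a,b)$ is at most $2L(\alpha+\beta)+2L^{3/2}\sqrt{\alpha j}$.

Write $c_{ab}=-\E_{Q^{ab}}t\in[\lambda,\Lambda]$. Then
\begin{align*}
\sum_{\hat x,\hat y}J(\hat x,\hat y)\,t(\hat x,\hat y)&=-\lambda j-\sum_{a,b}r(a,b)(c_{ab}-\lambda)\\
&\le-\lambda j+2\Lambda C^2L(\alpha+\beta)+2\Lambda C^2L^{3/2}\sqrt{\alpha j}\\
&\le2\Lambda C^2L(\alpha+\beta)+\frac{\Lambda^2C^4L^3}{\lambda}\,\alpha\\
&\le\frac{2\Lambda^2C^4L^3}{\lambda}(\alpha+\beta)\ \le\ \kappa\gamma\,\Theta\,(\alpha+\beta).
\end{align*}
The third line uses the inequality of arithmetic and geometric means. Sum over $w$, average over $(x,y)\sim R$, and apply Lemma~\ref{lem:bets}.
\end{proof}

\subsubsection{The real run}
Take $t=\exp(\pi)-1=\exp(-\zeta)W-1$. By Lemma~\ref{lem:price}, its mean under each $Q^{ab}$ lies between $-1$ and $\exp(-\zeta)-1\le-\zeta/2$. By \eqref{eq:stake}, Lemma~\ref{lem:test} applies with $\Lambda=1$ and $\lambda=\zeta/2$. The identity $t=\exp(\pi)-1$ also holds when there is no sale, since both sides vanish. So \eqref{eq:dv} gives
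\begin{equation}\label{eq:score}
\E_P\,\pi\le\KL(P\|S)+\kappa\Omega .
\end{equation}

Bets only move money between the sellers. Hence
\[
\Pi=(1-2\kappa)\,\E_P\,\pi+\kappa(E_1+E_2),
\]
where $E_1=\E_P[\Theta(e_{\hat x}(\hat y)-1)\mathbf 1_{\rm sale}]$ and $E_2=\E_P[\Theta(f_{\hat y}(\hat x)-1)\mathbf 1_{\rm sale}]$.

Let Alice follow her strategy, but replace each report $\hat x$ by the bet $\Sigma\setminus\{\hat x\}$ and each bet by an abstention. Since $\sum_ae_a=1$, she earns exactly $E_1$. Thus $E_1\le U_1+\eta_1$, and likewise $E_2\le U_2+\eta_2$. Together with \eqref{eq:score} and $\Omega\ge0$, this gives
\[
\Pi\le(1-2\kappa)\KL(P\|S)+2\kappa(\Pi+\eta_1+\eta_2).
\]
Since $\kappa\le1/8$, rearranging yields
\begin{equation}\label{eq:final}
\Pi\le\KL(P\|S)+\frac{\eta_1+\eta_2}{2}.
\end{equation}

The law $R=P_1\otimes P_2$ always satisfies \eqref{eq:R}, and it gives $S=P_1\otimes P_2$. This proves part 2. If all marginal probabilities are at least $\gamma$, then every $R$ satisfies \eqref{eq:R}. Choosing $S$ to attain $D(P)$ proves part 3. \qed

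\section{Extensions}\label{sec:ext}

\subsection{Public side information}
Suppose that both sellers first observe a finite random variable $Z$, about which the buyer knows nothing. It may include hashes of the question, agreed keys, or answers of public models. Let $P_z$ be the law of the signals given $Z=z$. Truth-telling now declares $P_Z$.

\begin{corollary}
Under Assumptions~\ref{as:helper}--\ref{as:unbounded}, every $\eta$-equilibrium has $\Pi\le I(X;Y\mid Z)+\eta$. If every $P_z$ is regular with marginals at least $\gamma$, then $\Pi\le\E D(P_Z)+\eta$, and truth-telling is an equilibrium with $\Pi\ge(1-\varepsilon)\E D(P_Z)$.
\end{corollary}

\begin{proof}
A seller can deviate separately for each $z$, so her regret is the average of her conditional regrets. Apply \eqref{eq:final} and part 1 of Theorem~\ref{thm:main} for each $z$, and average.
\end{proof}

\subsection{A second price}
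For uniform binary labels with correlation $\sigma\in(0,1)$, imitation laws have correlation at most $\sigma^2$. So $D$ is the relative entropy between coins of biases $\sigma$ and $\sigma^2$. This tends to zero as $\sigma\to1$, where the labels become a shared coin. A buyer may prefer the price
\[
v(P)=1-\max\{\theta:\ \theta S\le P\text{ entrywise for some }S\in\Imit(P)\}.
\]
Comparing the probabilities of disagreement shows that $v=\sigma/(1+\sigma)$ in the binary example, which increases with $\sigma$.

\begin{proposition}
With a different score and stake, parts 1 and 3 of Theorem~\ref{thm:main} hold with $v$ in place of $D$. For independent signals, every $\eta$-equilibrium then has $\Pi\le\eta$.
\end{proposition}

\begin{proof}
For regular $Q$, Lemma~\ref{lem:price} gives $Q\notin\Imit(Q)$, so $v(Q)>0$. By linear programming duality, there is a function $\omega\ge0$ with $\E_Q\omega=1-v(Q)$ and $\E_{Q^{ab}}\omega\ge1$ for all $a,b$. Put $\zeta=\kappa v(Q)$ and $\pi=t=1-\omega-\zeta$. Define the shares as before. Replace the first entry in \eqref{eq:stake} by the bound in Lemma~\ref{lem:test} for $\lambda=\zeta$ and $\Lambda=\zeta+\max\omega$. Part 1 is proved as before.

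For part 3, write $P=(1-v(P))S+v(P)P'$ with $S\in\Imit(P)$ and $P'$ a law. Since $\pi\le1$, Lemma~\ref{lem:test} gives $\E_P\pi\le v(P)+\kappa\Omega$. This replaces \eqref{eq:score}, and the rest of the proof is unchanged. For independent signals, use $R=S=P$.
\end{proof}

\subsection{Multiple questions and the size of the deposits}
To sell $N$ independent questions with a regular law $Q_0$, treat the vector of labels as one signal. Let $\mu$ be the smallest entry of $Q_0$ and take $\gamma=\mu^N$. By Lemma~\ref{lem:price} and Theorem~\ref{thm:main}, truth-telling earns at least $(1-\varepsilon)ND(Q_0)$, and no equilibrium earns more than $ND(Q_0)$.

For fixed $Q_0$ and $\varepsilon$, the deposit is $\exp(O(N))$. Indeed, $C$ and $L$ are raised to the $N$th power, $\zeta$ is bounded below, and $\mu^N\le W\le\mu^{-2N}$. The operator $K$ has entries at least $\mu^N$, so it contracts oscillations by the factor $1-\mu^N$, and $\max|g|\le2\mu^{-N}\max|\varphi|$.

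Exponential growth is necessary. Call a protocol \emph{voluntary} if it is a classical game whose payments depend on the signals only through the sellers' moves, and in whose first move either seller can refuse, making both payments zero. Report-or-Bet is voluntary.

\begin{theorem}[Deposits must be exponential in the price]\label{thm:lower}
Suppose that a voluntary protocol has, for some law $Q$, an equilibrium $(s_1,s_2)$ that uses no conversation and no shared state and pays $V$ in total. Suppose that each payment lies in $[-H,H]$ whenever at least one seller $i$ follows $s_i$. Then for every $\eta\in(0,H]$ there is a law $P$ on finite alphabets with
\[
I(P)\le\log(16H/\eta)
\]
for which sellers with a quantum channel have an $\eta$-equilibrium with $\Pi\ge V-\eta$. In particular, if $H\ge1$ and the protocol is unforgeable in the sense of Definition~\ref{def:unforge}, then $H\ge\exp(V-2)/16$.
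\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses signals that are very long but have little mutual information. They let one seller verify that the other has performed her measurements, which rules out the postponed measurements of Lemma~\ref{lem:bets} except with small probability.

\section{Conclusion and Future Work}\label{sec:conclusion}
Under Assumptions~\ref{as:helper}--\ref{as:unbounded}, a buyer does not have to keep two sellers apart. She can pay them for correlated signals in such a way that no equilibrium with classical or quantum conversation raises the honest price by more than a small factor. For a batch of questions, the deposits needed for unforgeability are exponential in the size of the batch.

Truth-telling is nearly the best-paid equilibrium, but it is not the only one. The sellers may both refuse, or relabel their signals. We have treated the contract as ideal and the buyer as passive, and we make no claim about the privacy of the reports. Three questions remain open: whether $\varepsilon$ can be zero with finite deposits, what the right price is for laws that are not regular, and whether the mutual information itself can be the price against quantum sellers.

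\appendix

\section{A rule that resists classical talk but not two qubits}\label{app:qubits}
Each seller submits both a label in $\{-1,1\}$ and a wager $d_i\in\{-1,0,1\}$. Let $\tau=3/8$, $z_1=d_1\hat y-\tau|d_1|$ and $z_2=d_2\hat x-\tau|d_2|$. Seller $i$ is paid $\hat x\hat y-\tau^2+z_i-3z_{3-i}$. Let $Q$ be the law of two uniform labels with correlation $1/4$. Under $Q$, truthful reports with no wagers form an equilibrium that pays $7/32$ in total.

\begin{proposition}
Under this rule, sellers with no signals, shared coins and a classical conversation have $\Pi\le0$ in every equilibrium. Sellers with no signals who share the state $\sum_{x,y}\sqrt{Q(x,y)}|x\rangle|y\rangle$ have an equilibrium with $\Pi=7/32$.
\end{proposition}

\begin{proof}
In the classical case, the two submissions are independent given the coins and the transcript. Let $\bar x,\bar y$ be the conditional means of the labels. A seller's wager affects her own payment only through $z_i$. So in equilibrium, $\E z_1\ge\E(|\bar y|-\tau)_+$ and $\E z_2\ge\E(|\bar x|-\tau)_+$. Since $\bar x\bar y-\tau^2\le(|\bar x|-\tau)_++(|\bar y|-\tau)_+$, we get $\Pi=2\E[\bar x\bar y-\tau^2-z_1-z_2]\le0$.

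In the quantum case, let both sellers measure in the standard basis, report the result and not wager. The reports have law $Q$. Suppose that Alice uses another measurement $\{M_{\hat x,d}\}$ on her qubit. She earns $\sum\Tr(M_{\hat x,d}O_{\hat x,d})-\tau^2$, where, in terms of the Pauli matrices $\mathsf X$ and $\mathsf Z$,
\[
O_{\hat x,d}=\frac{\hat x+d}{8}\,\mathsf Z-\frac{3|d|}{16}\Big(\Id+\frac{\sqrt{15}}4\,\mathsf X\Big).
\]
The largest eigenvalue is $1/8$ if $d=0$. Otherwise it is at most $\sqrt{1/16+9/256}-3/16=1/8$. Since $\sum\Tr M_{\hat x,d}=2$, she earns at most $1/4-\tau^2$, which is her payment in the profile. The same holds for Bob.
\end{proof}

\section{Proof of the lower bound on deposits}\label{app:lower}

\subsection{Many commitments from little mutual information}
A \emph{batch commitment} is the ideal task used in Lemma~\ref{lem:unruh}. Alice commits to $n$ bits. Bob later names one set $T$ of positions, and Alice either opens these bits or aborts. The construction below is in the spirit of Rivest's \cite{Riv}.

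\begin{lemma}\label{lem:commit}
For every $n$ and every power of two $q\ge2$, there is a law $P$ with $I(P)=\log q$ such that one sample of $P$ and a classical conversation realize a batch commitment to $n$ bits with error $1/q$.
\end{lemma}

\begin{proof}
Let $\mathbb F$ be the field with $q$ elements. Choose an even $d$ so large that $\ell=d\log_2q$ satisfies $(n+q)2^{-\ell/2}\le1/q$. Identify the additive group $\mathbb F^d$ with $\{0,1\}^\ell$, and let $\mathrm{IP}(r)$ be the inner product modulo two of the two halves of $r$. Every Fourier coefficient of $(-1)^{\mathrm{IP}}$ has absolute value $2^{-\ell/2}$.

Draw $r_0\in\mathbb F$ and $r_1,\dots,r_n,h_1,\dots,h_n\in\mathbb F^d$ uniformly and independently. The signals are
\[
X=(r_0,r_1,\dots,r_n),\qquad Y=(h_1,\dots,h_n,\tau),\quad\text{where }\tau=r_0+\sum_{i=1}^n\langle h_i,r_i\rangle .
\]
The signal $Y$ is uniform. Given $X$, the $h_i$ are uniform and determine $\tau$. Hence $I(P)=\log q$.

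To commit to $b_1,\dots,b_n$, Alice sends $c_i=b_i\oplus\mathrm{IP}(r_i)$ for all $i$. To have $T$ opened, Bob sends $T$ and the $h_i$ for $i\notin T$. Alice replies with the $r_i$ for $i\in T$ and with $\xi=r_0+\sum_{i\notin T}\langle h_i,r_i\rangle$. Bob checks that $\tau=\xi+\sum_{i\in T}\langle h_i,r_i\rangle$ and recovers the bits in $T$. If both are honest, this never fails.

\emph{Alice is corrupted.} The simulator draws $X$ and gives it to her. It commits to the bits $c_i\oplus\mathrm{IP}(r_i)$, later sends uniform $h_i$ for $i\notin T$, and opens exactly when her reply is the correct one. In the real protocol, a reply with correct $r_i$ and a wrong $\xi$ is rejected. A reply with a wrong $r_i$ passes with probability $1/q$, because the $h_i$ for $i\in T$ are uniform and independent of her view. So the error is at most $1/q$.

\emph{Bob is corrupted.} His signal is uniform and independent of $r_1,\dots,r_n$. The string $c$ is within distance $n2^{-\ell/2}$ of uniform. Given $c$ and the committed bits, the $r_i$ are independent and uniform subject to $\mathrm{IP}(r_i)=b_i\oplus c_i$. If Bob sends vectors $h'_i$, then
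\[
\xi=\tau-\sum_{i\in T}\langle h_i,r_i\rangle+\nu,\qquad\text{where }\nu=\sum_{i\notin T}\langle h'_i-h_i,r_i\rangle .
\]
If $h'_i=h_i$ for all $i\notin T$, then $\nu=0$. Otherwise, every nontrivial character of $\nu$ is a product of independent characters of the $r_i$, one of which is nontrivial. Given $\mathrm{IP}(r_i)$, that factor has mean at most $2\cdot2^{-\ell/2}$ in absolute value. So $\nu$ is within distance $q2^{-\ell/2}$ of uniform.

The simulator gives Bob a uniform $Y$ and a uniform $c$. When it learns the bits in $T$, it draws the corresponding $r_i$ from their conditional laws. It takes $\nu$ to be zero or uniform according to the two cases, and computes $\xi$. The error is at most $(n+q)2^{-\ell/2}\le1/q$.

Neither simulator rewinds, and all messages are classical. The bounds hold against unbounded interactive distinguishers, and hence against quantum environments.
\end{proof}

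\subsection{Proof of Theorem~\ref{thm:lower}}
Choose a power of two $q$ with $8H/\eta\le q<16H/\eta$. Take the protocol of Lemma~\ref{lem:unruh} for $Q$ with error $1/q$, and implement its commitments by Lemma~\ref{lem:commit}. We obtain a law $P$ with $I(P)=\log q$ and a quantum conversation that realizes ideal sampling of $Q$ with abort, with error $2/q$.

Consider the following profile. The sellers first hold this conversation. A seller who sees an abort or obtains an impossible value refuses the trade. Otherwise seller $i$ stops talking and plays $s_i$, with her sampled value as her signal. All payments lie in $[-H,H]$ as long as one seller follows this profile. So replacing the conversation by ideal sampling changes each expected payment by at most $4H/q\le\eta/2$, both in the profile and after a unilateral deviation.

Let $V_i$ be the expected payment of seller $i$ under $(s_1,s_2)$ and $Q$. With ideal sampling, the profile pays her $V_i$. A deviating seller learns only her own coordinate of the sample, and aborting pays the same as refusing. Her deviation therefore amounts to a strategy in the game with true law $Q$, and it earns at most $V_i$.

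In the real game, seller $i$ thus earns at least $V_i-\eta/2$ in the profile and at most $V_i+\eta/2$ after a deviation. The profile is an $\eta$-equilibrium with $\Pi\ge V-\eta$. If $H\ge1$ and the protocol is unforgeable, taking $\eta=1$ gives $V-1\le\log(16H)+1$, which is the stated bound. \qed

\end{document}
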